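# Two-Channel Extended Kalman Filters with Prescribed Instability Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extended Kalman filter (EKF) receives measurements over two independent Bernoulli channels (2C). We ask which sets of arrival rates can be its instability region, meaning the set where the mean covariance, or the mean-square error, is unbounded in time. For linear systems this region lies below a transition curve. For systems with bounded Jacobian, linear outputs and Gaussian noise, it is a $G_\delta$ set, and the growth exponent satisfies a convexity condition in the log-odds of the rates. Our main result is that there are no further constraints on regions whose closure lies in the open unit square. Every such region, with any compatible exponent, is realized exactly by a smooth, exponentially stable planar system in which each channel measures one coordinate. The covariance and the error can be prescribed independently. For example, the EKF can be unstable at exactly one pair of rates. We also bound the growth exponent between stable points of a grid, with the best possible constant.

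## I. Introduction

When measurements reach an estimator over lossy links, a basic design question is which arrival rates keep it stable. For the Kalman filter, an extra measurement never increases the covariance, so if some rates suffice then all larger rates do. This argument fails for the EKF, where a measurement also moves the point at which the model is linearized.

We study this effect in the stochastic-2C setting of Maer et al. [1], whose motivating example is an underwater robot with onboard sensors and an aerial camera. They give sufficient conditions for bounded covariance and select rates from a finite grid. They also remark, without an example, that a transition curve should not be expected for the EKF. We ask what takes its place: *which sets of rate pairs are instability regions, and how fast can the filter diverge on them?*

In the linear case, a critical rate was established in [2], and a transition curve for two channels in [3]. The critical rate was characterized in [4], and the stability boundary for general random measurement equations in [5].

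The nonlinear results known to us are sufficient conditions. References [6], [7] bound the error when the noise and the initial error are small. Reference [8] bounds the mean covariance when the arrival rate exceeds a threshold, and [9] gives time-uniform error bounds under contractivity assumptions. None of these describes the instability region itself. In the opposite direction, Kelly, Majda and Tong [10] built a dissipative model whose ensemble Kalman filter diverges, because the update moves the estimate to places where the model amplifies it. We use that idea too, but we must control the filter exactly and at all rates at once.

We first record necessary conditions on the instability region and the growth exponent. Our main contribution is the converse: for regions that stay away from the boundary of the unit square, these conditions are sufficient, already in dimension two. To our knowledge, this is the first characterization of this kind for a nonlinear filter. The converse rests on the following fact. If the predicted covariance is the identity plus a rank-one term along the predicted state, then the *direction* of the updated estimate reveals which packets arrived, however large that term is. The filter can therefore be made to test its own arrival sequence. Borel classes play a similar role in the theory of which parameter sets can be identified from an infinite sample [11], [12].

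Section II proves the characterization. Section III draws consequences for choosing rates on a grid. Section IV gives examples, and Section V concludes.

## II. Analysis of Stochastic-2C Instability Regions

### A. Setting and necessary conditions

Consider
$$x_{k+1}=f(x_k)+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
where $f$ is continuously differentiable with bounded Jacobian. The noises are independent white Gaussian sequences with covariances $Q,R>0$. The initial state is deterministic or Gaussian, and independent of the noises.

The output is split between two channels. The *pattern* $S_k\subseteq\{1,2\}$ lists the channels that deliver at time $k\ge1$. Channel $i$ delivers with probability $\lambda_i$, independently of everything else, and $\lambda\in\Omega:=(0,1)^2$. We write $p(S)$ for the probability of a pattern and $p_0=p(\emptyset)$. The smallest and largest pattern probabilities are $\underline p$ and $\bar p$.

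The EKF starts from deterministic $\hat x_{0|0}$ and $P_{0|0}\ge0$. With $A_k=Df(\hat x_{k|k})$, its predictions are
$$\hat x_{k+1}=f(\hat x_{k|k}),\qquad P_{k+1}=A_kP_{k|k}A_k^T+Q.$$
In information form, the update for $S=S_k$ is
$$P_{k|k}=(P_k^{-1}+C_S^TR_S^{-1}C_S)^{-1},\qquad \hat x_{k|k}=P_{k|k}\big(P_k^{-1}\hat x_k+C_S^TR_S^{-1}y_{k,S}\big), \tag{2}$$
where the subscript $S$ selects the delivered components. This is the filter of [1], without input.

We use two criteria,
$$J_k^P(\lambda)=E\operatorname{tr}P_k,\qquad J_k^E(\lambda)=E|x_k-\hat x_k|^2 .$$
Both are at least $\operatorname{tr}Q$. Both are finite, since $f$ is Lipschitz and the gains at each fixed time have a deterministic bound. The *profile* of either criterion is the pair
$$U=\Big\{\lambda\in\Omega:\sup_kJ_k(\lambda)=\infty\Big\},\qquad \Lambda(\lambda)=\limsup_{k\to\infty}\frac1k\log J_k(\lambda).$$
Introduce the log-odds $\vartheta_i=\log\frac{\lambda_i}{1-\lambda_i}$ and the function $b(\vartheta)=\sum_i\log(1+e^{\vartheta_i})$. We call a pair $(U,\Lambda)$ *admissible* if:

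1. $U\subseteq\Omega$ is a $G_\delta$ set, that is, a countable intersection of open sets;
2. $\Lambda:\Omega\to[0,\infty]$ vanishes outside $U$;
3. $\Lambda+b$ is a convex function of $\vartheta$.

We call the pair *interior* if the closure $\overline U$ lies in $\Omega$. For an admissible interior pair, convexity forces $\Lambda$ to be finite, hence continuous and bounded.

**Lemma 1.** *Both profiles of every system (1) are admissible.*

*Proof.* Both steps are classical. The filter does not use $\lambda$, so conditioning on the patterns gives
$$J_k(\lambda)=\sum_{S_1,\dots,S_k}\gamma(S_1,\dots,S_k)\,e^{n^T\vartheta-kb(\vartheta)}.$$
Here $n$ counts the deliveries on each channel, and $\gamma\ge0$ does not depend on $\lambda$. Thus $J_k$ is continuous, and $U=\bigcap_N\bigcup_k\{J_k>N\}$ is $G_\delta$. By Hölder's inequality, $k^{-1}\log J_k+b$ is convex in $\vartheta$, and so is its upper limit. Condition 2 follows from $J_k\ge\operatorname{tr}Q$. ∎

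### B. A planar filter that tests its arrivals

For the converse we fix
$$x_k\in\mathbb R^2,\qquad C=Q=I,\qquad R=\operatorname{diag}(1,\tfrac13), \tag{3}$$
with channel $i$ carrying coordinate $i$. Put
$$\Gamma_S=\operatorname{diag}(\mathbf 1_{1\in S},\,3\cdot\mathbf 1_{2\in S}),\qquad D_S=(I+\Gamma_S)^{-1}.$$
The four matrices $D_S$ multiply the slope of a vector by $1,2,\frac14,\frac12$. Hence, for $d=(1,\sigma)^T$ with $\sigma\in[1,2)$, the ray $\mathbb R_+D_Sd$ determines both $S$ and $d$.

Below, $K$ and $c$ are positive constants that may change from line to line. They may depend on $f$, $\lambda$, the initial data and the parameter $s$ introduced later, but not on any running index.

**Lemma 2.** *Let $d=(1,\sigma)^T$ with $\sigma\in[1,2)$. If $\hat x_k=td$ and $P_k=I+\beta dd^T$ with $t,\beta\ge0$, then*
$$\hat x_{k|k}=t'D_{S_k}d+\zeta_k,\qquad 0\le t'\le t,\qquad|\zeta_k|\le K|y_k|.$$
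*If $S_k\ne\emptyset$, then $\|P_{k|k}\|\le K$. The constant does not depend on $t$, $\beta$ or $\sigma$. If $\beta=0$, then $t'=t$ and $|\zeta_k|\le|y_k|$.*

*Proof.* Write $S=S_k$. By (2), $\hat x_{k|k}=(I+P_k\Gamma_S)^{-1}td+\zeta_k$, with $\zeta_k=P_{k|k}\Gamma_Sy_k$. Since
$$(I+P_k\Gamma_S)D_Sd=(1+\beta d^T\Gamma_SD_Sd)\,d,$$
we have $t'=t/(1+\beta d^T\Gamma_SD_Sd)$.

Next, $P_{k|k}^{-1}\ge I-dd^T/|d|^2+\Gamma_S$. For $S\neq\emptyset$ we have $d^T\Gamma_Sd>0$, so the right side is positive definite, uniformly over $\sigma\in[1,2]$. For $S=\emptyset$, $\zeta_k=0$. For $\beta=0$, use $\|D_S\Gamma_S\|\le1$. ∎

The map $f$ will be built from a *program*, which consists of:

- patterns $\omega_1,\omega_2,\dots$, with at most $r$ consecutive empty ones;
- amplitudes $a_j>0$ with $\rho\le a_{j+1}/a_j\le\bar\rho$, where $\rho>1$;
- integers $m_j\ge0$ with $2^{m_j}\le a_j$, and a number $L\ge2$.

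The estimate will climb through points of size $a_j$ for as long as the arrivals spell the word $\omega$. A side exit at level $j$ will lead to a ray on which $m_j$ steps without deliveries amplify the covariance by $L^{2m_j}$.

Let $\nu_j=\min\{n\ge0:\omega_{j+n}\ne\emptyset\}\le r$. Choose $d_j=(1,\sigma_j)^T$, where $\sigma_j\in(1,2)$ is an injective function of $(\omega_j,\nu_j)$, and let $d_*=(1,1)^T$. These vectors form a finite set $\mathcal D$. Also choose nonempty patterns $\omega_j'\ne\omega_j$.

The *cells* $B_j$ and $B_j'$ are the closed balls of radius $\eta a_j$ centered at $o_j=a_jD_{\omega_j}d_j$ and $o_j'=a_jD_{\omega_j'}d_j$. Define the cone
$$\mathcal V=\{x:x^{(1)}>0,\ |x^{(2)}/x^{(1)}-1|\le\eta\}.$$
The rays $\mathbb R_+D_Sd$, $d\in\mathcal D$, are distinct and finite in number, and the amplitudes grow geometrically. So for small $\eta>0$:

- **(G1)** If $|tD_{S'}d-a_jD_Sd_j|\le2\eta a_j$ with $t\ge0$ and $d\in\mathcal D$, then $(S',d)=(S,d_j)$ and $a_j<\rho t$.
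- **(G2)** The cells and $\mathcal V$ are pairwise disjoint. Each $x\in\mathcal V$ is at distance at least $\eta|x|$ from every ray $\mathbb R_+D_Sd$ with $(S,d)\ne(\emptyset,d_*)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Let $\psi$ be smooth on $[0,\infty)$ and zero on $[0,1]$, with
$$0\le\psi'\le L,\qquad\psi(t)\le\tfrac34t,\qquad\psi(2^m)=2^{m-1},\quad\psi'(2^m)=L\quad(m\ge1).$$
To obtain $\psi$, smooth the function $\min\{(t-1)^+,t/2\}$ and steepen it on short intervals around the points $2^m$, keeping $\psi(2t)=2\psi(t)$ for $t\ge2$. Now define
$$f(x)=\begin{cases}\chi\big(|x-o_j|/(\eta a_j)\big)\,a_{j+1}d_{j+1},&x\in B_j,\\ \chi\big(|x-o_j'|/(\eta a_j)\big)\,2^{m_j}d_*,&x\in B_j',\\ \chi\big((x^{(2)}/x^{(1)}-1)/\eta\big)\,\psi(x^{(1)})\,d_*,&x\in\mathcal V,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 3.** *The map (4) is smooth, each derivative of order at least one is bounded, and its iterates satisfy $|f^n(x)|\le K(3/4)^n|x|$. Moreover,*
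$$\sup_k\Pr(|x_k|+|y_k|>t)\le Ke^{-ct^2}. \tag{5}$$

*Proof.* The cells are locally finite, so $f$ is smooth. The derivative bounds follow by scaling, since $a_{j+1}\le\bar\rho a_j$, $1\le2^{m_j}\le a_j$, and $\psi$ is self-similar.

The image of $f$ lies in the rays $\mathbb R_+d$, $d\in\mathcal D$. By (G1) and (G2), the ray $\mathbb R_+d_j$ misses $\mathcal V$ and meets only cells $B_i$ with $\omega_i=\emptyset$ and $d_i=d_j$. For these cells, $\nu_{i+1}=\nu_j-1$. Therefore
$$f^{r+1}=0\ \text{ on }\mathbb R_+d_j,\qquad f(td_*)=\psi(t)d_*. \tag{6}$$
Since $f$ is Lipschitz and vanishes near $0$, the bound on $f^n$ follows.

Fix $n$ with $|f^n(x)|\le|x|/2$. Then $|x_{k+n}|\le|x_k|/2+K\sum_{i<n}|w_{k+i}|$. So $|x_k|$ is bounded by a nonnegative combination of $|x_0|$ and the $|w_i|$, with total weight at most $K$. Jensen's inequality gives $\sup_kEe^{c|x_k|^2}<\infty$, which implies (5). ∎

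Locally, $f$ is a nonnegative scalar function times a vector of $\mathcal D$. Hence Lemma 2 applies at every time $k\ge1$, on every sample path. It applies with $d=d_{j+1}$ and $t\le a_{j+1}$ if $\hat x_{k-1|k-1}\in B_j$, and with $d=d_*$ otherwise. This lets us control the paths that noise pushes onto the sloping parts of the cutoffs.

Let $\pi_j=\prod_{i\le j}p(\omega_i)$ and $q_{k,j}=\Pr(\hat x_{k|k}\in B_j\cup B_j')$.

**Lemma 4.** *For each $s\ge0$ and all $k,j\ge1$, we have $q_{k,j}\le Kj\pi_je^{s(k-j)}$.*

*Proof.* Set $\ell_k=j$ if $\hat x_{k|k}\in B_j$, and $\ell_k=0$ if there is no such $j$.

Suppose $\hat x_{k|k}\in B_i\cup B_i'$ and $|\zeta_k|\le\eta a_i$. By Lemma 2 and (G1), the direction of the prediction was $d_i\ne d_*$. Thus $\ell_{k-1}=j\ge1$, with $d_{j+1}=d_i$ and $a_i<\rho a_{j+1}\le a_{j+2}$. It follows that
$$i\le j+1,\qquad\text{and}\quad S_k=\omega_i=\omega_{j+1}\ \text{ if }\hat x_{k|k}\in B_i. \tag{7}$$

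For $\alpha\in[0,1)$, define the increasing function $W(0)=0$, $W(j)=\pi_j^{-\alpha}e^{sj}$. By (7),
$$W(\ell_k)\le\sum_{j\ge1}W(j+1)\mathbf 1\{\ell_{k-1}=j,\ S_k=\omega_{j+1}\}+\sum_{i\ge1}W(i)\mathbf 1\{K|y_k|>\eta a_i\}.$$
The second sum has expectation at most $K$, uniformly in $\alpha$. Indeed, $W(i)\le(e^s/\underline p)^i$, while by (5) the probabilities decay doubly exponentially in $i$. Since $S_k$ is independent of $\ell_{k-1}$,
$$EW(\ell_k)\le e^s\bar p^{\,1-\alpha}EW(\ell_{k-1})+K.$$
As $1-\bar p^{\,1-\alpha}\ge(1-\alpha)(1-\bar p)$, we obtain $EW(\ell_k)\le Ke^{sk}/(1-\alpha)$.

Apply Markov's inequality with $\alpha=1-1/j$, and use $\pi_j^{-1/j}\le1/\underline p$. This gives $\Pr(\ell_k\ge j)\le Kj\pi_je^{s(k-j)}$. Finally, by (7),
$$q_{k,j}\le\Pr(\ell_{k-1}\ge j-1)+\Pr(K|y_k|>\eta a_j),$$
and both terms satisfy the stated bound. ∎

The next lemma reduces each criterion to an explicit sequence. Put
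$$u_j^E=\pi_ja_j^2,\quad T_j^E=j,\qquad\qquad u_j^P=\pi_j(L^2p_0)^{m_j},\quad T_j^P=j+m_j.$$

**Lemma 5.** *For either criterion, each $s\ge0$, and all $j\ge2$ and $k\ge1$,*
$$J_{T_j+1}\ge c\,u_j,\qquad J_k\le Ke^{sk}\Big(1+\sum_{i\ge1}i^2u_ie^{-sT_i}\Big). \tag{8}$$

*Proof. Lower bounds.* Call the concentric open ball of half radius the *core* of a cell. On each core, $f$ is constant. Let $\mathcal E$ be the event that:

- the update with $y_1$ and pattern $\{1,2\}$ would put $\hat x_{1|1}$ in the core of $B_1$; and
- $|y_k|<\eta a_k/2$ for all $k\ge2$.

This event is independent of the arrivals. The first condition defines a nonempty open set of values of $y_1$, because the gain is deterministic and invertible. Given the state trajectory, the conditions are independent and each has positive probability. By (5) and the Borel–Cantelli lemma, $|x_k|=o(a_k)$ almost surely, so their failure probabilities are summable. Hence $\Pr(\mathcal E)>0$.

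Suppose that $\mathcal E$ holds, $S_1=\{1,2\}$, and $S_i=\omega_i$ for $2\le i\le j$. This has probability at least $c\pi_j$. By induction, using Lemma 2 with $\beta=0$, $\hat x_{i|i}$ lies in the core of $B_i$ for every $i\le j$. So $\hat x_{j+1}=a_{j+1}d_{j+1}$, and
$$c\pi_ja_j^2\le E|\hat x_{j+1}|^2\le2J^E_{j+1}+K\le KJ^E_{j+1}.$$

If instead $S_j=\omega_j'$, then $\hat x_{j+1}=2^{m_j}d_*$ and $P_{j+1}=I$. A step without deliveries at the point $td_*$ acts as
$$t\mapsto\psi(t),\qquad P\mapsto I+\psi'(t)^2P^{(1,1)}d_*d_*^T. \tag{9}$$
After $m_j$ such steps, which have probability $p_0^{m_j}$, the trace is at least $L^{2m_j}$. This proves the lower bound for $J^P$.

*Upper bound for the error.* Lemma 2 and (G2) give
$$S_k\ne\emptyset,\ \ \hat x_{k|k}\in\mathcal V\quad\Longrightarrow\quad|\hat x_{k|k}|\le K|y_k|. \tag{10}$$
If $S_k=\emptyset$ and $\hat x_{k|k}\in\mathcal V$, then $\hat x_k\in\mathbb R_+d_*$, so $|\hat x_{k+1}|\le\frac34|\hat x_k|$. On $B_j\cup B_j'$ we have $|f|\le Ka_j$. Therefore
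$$E|\hat x_{k+1}|^2\le\tfrac9{16}E|\hat x_k|^2+K+K\sum_jq_{k,j}a_j^2.$$
Lemma 4 and (5) now give the claim.

*Upper bound for the covariance.* If $\hat x_{i+1}=td_*$, let $M_i$ be the least integer $m\ge0$ with $t\le2^m$. Otherwise let $M_i=0$.

Let $i$ be the last time before $k$ with a delivery, or $0$ if there is none, and put $n=k-1-i$. Then $\|P_{i+1}\|\le K$ by Lemma 2. The matrix $P_k$ results from $n$ further predictions along the orbit of $\hat x_{i+1}$.

An orbit starting on a ray $\mathbb R_+d_j$ reaches $0$, where $Df=0$, within $r+1$ steps. An orbit on $\mathbb R_+d_*$ reaches $t\le1$, where $\psi'=0$, within $M_i$ steps. With (9), this shows
$$\operatorname{tr}P_k\le K+KL^{2n}\mathbf 1\{M_i\ge n\}.$$
The cases $n=0$ and $i=0$ contribute at most $K$, since $M_0$ is deterministic. Summing over the other values of $i=k-1-n$,
$$J_k^P\le K+K\sum_{n=1}^{k-2}(L^2p_0)^n\Pr(S_i\ne\emptyset,\ M_i\ge n).$$
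By (4) and (10), the last probability is at most
$$\Pr(K|y_i|>2^{n-1})+\sum_{j:\,m_j\ge n}q_{i,j}.$$
The first term contributes a constant, by (5). By Lemma 4, the second contributes at most
$$Ke^{sk}\sum_jj\pi_je^{-sj}\sum_{n=1}^{m_j}(L^2p_0e^{-s})^n.$$
To finish, use $\sum_{n=1}^mt^n\le m(1+t^m)$ for $t\ge0$, together with $m_j\le Kj$ and $\sum_jj^2\pi_j<\infty$. ∎

### C. Realizing a profile

It remains to choose the program. Define the cross-entropy, entropy and relative entropy
$$h(\mu,\lambda)=b(\vartheta)-\mu^T\vartheta=-\sum_i\big[\mu_i\log\lambda_i+(1-\mu_i)\log(1-\lambda_i)\big],$$
$$H(\mu)=h(\mu,\mu),\qquad\mathrm{KL}(\mu,\lambda)=h(\mu,\lambda)-H(\mu).$$
Pinsker's inequality, applied to each channel, gives $\mathrm{KL}(\mu,\lambda)\ge2|\mu-\lambda|^2$.

A *target* is a pair $(\xi,\epsilon)$ with $\xi\in\Omega$ and $\epsilon\ge0$. Its associated function is $g(\lambda)=\epsilon-\mathrm{KL}(\xi,\lambda)$.

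**Lemma 6.** *Let $(U,\Lambda)$ be admissible, with $\overline U\subset(\delta,1-\delta)^2$ and $0<\delta<\frac12$. There is a sequence of targets, with $\xi_n\in[\delta,1-\delta]^2$ and $\epsilon_n$ bounded, such that for every $\lambda\in\Omega$:*

1. *if $\lambda\notin U$, then $g_n(\lambda)\le0$ for all large $n$;*
2. *if $\lambda\in U$, then $g_n(\lambda)>\epsilon_n/2>0$ for infinitely many $n$;*
3. *$\limsup_ng_n(\lambda)^+=\Lambda(\lambda)$.*

*Proof.* We build two lists.

Write $U=\bigcap_mG_m$, with decreasing open sets $G_m\subseteq(\delta,1-\delta)^2$. Let $\varrho_m$ be the distance to the complement of $G_m$. For $m,i\ge1$, cover the compact set $\{2^{-i}\le\varrho_m\le2^{1-i}\}$ by finitely many sets $\{\mathrm{KL}(\xi,\cdot)<4^{-m-i}/2\}$, with centers $\xi$ in that compact set. The first list consists of the resulting targets $(\xi,4^{-m-i})$.

If such a target has $g(\lambda)>0$, Pinsker's inequality gives $|\lambda-\xi|<2^{-i-1}$. Hence $2^{-i-1}<\varrho_m(\lambda)<2^{2-i}$. For $\lambda\notin U$, only finitely many pairs $(m,i)$ satisfy this. For $\lambda\in U$, every $m$ supplies a target as in statement 2. If the list is infinite, its heights $\epsilon$ tend to zero.

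Now let $\mathcal T$ be the set of targets with $\xi\in[\delta,1-\delta]^2$ and $g\le\Lambda$ on $\Omega$. It contains those with $\epsilon=0$, and its heights are at most $\max\Lambda$. We claim that $\sup_{\mathcal T}g^+=\Lambda$.

Suppose $\Lambda(\lambda^0)>0$. A supporting affine function of $\Lambda+b$ gives $\xi\in\mathbb R^2$ and $\alpha\in\mathbb R$ such that $\alpha-h(\xi,\cdot)\le\Lambda$, with equality at $\lambda^0$. The left side is positive at $\lambda^0$ and nonpositive outside $\overline U$, so it attains its maximum in $\overline U$. Its $\vartheta$-gradient $\xi-\lambda$ vanishes there, so $\xi\in\overline U$. Thus $\alpha-h(\xi,\cdot)$ is the function of a target in $\mathcal T$, which proves the claim.

The second list repeats each element of a countable dense subset of $\mathcal T$ infinitely often. Its functions are nonpositive outside $U$. Interleaving the two lists gives all three statements. ∎

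We can now prove the main result.

**Theorem 1.** *Let $(U^P,\Lambda^P)$ and $(U^E,\Lambda^E)$ be any two admissible interior pairs. There is a smooth map $f:\mathbb R^2\to\mathbb R^2$ with the following properties.*

1. *Each derivative of $f$ of order at least one is bounded, and the origin of $x_{k+1}=f(x_k)$ is globally exponentially stable.*
2. *For the system (1), (3) and every initialization, the EKF has covariance profile $(U^P,\Lambda^P)$ and error profile $(U^E,\Lambda^E)$.*

*In particular, a set with closure in $\Omega$ is an instability region, for either criterion, if and only if it is $G_\delta$.*

*Proof.* Apply Lemma 6 to both pairs with a common $\delta$. This gives targets $(\xi_n^P,\epsilon_n^P)$ and $(\xi_n^E,\epsilon_n^E)$. Let $\Delta=[\delta,1-\delta/2]^2$ and $H_0=\min_\Delta H>0$. Take $L\ge2$ so large that, for all $n$,
$$\theta_n:=\frac{H(\xi_n^P)+\epsilon_n^P}{2\log L}\le\min\Big\{\frac\delta2,\frac{H_0}8\Big\}.$$
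Then $\xi_n^P/(1-\theta_n)\in\Delta$.

*A slow path.* For a small $\kappa\in(0,\delta/2]$, we construct $\mu_j\in\Delta$ and bounded $z_j\ge0$, starting from $z_0=0$, with
$$|\mu_j-\mu_{j-1}|+|z_j-z_{j-1}|\le\kappa/j. \tag{11}$$
Since $\sum1/j=\infty$, any segment can be traversed in finitely many steps. Stage $n=1,2,\dots$ has three parts.

- With $z=0$, move $\mu$ to $\xi_n^E$.
- With $\mu$ fixed, raise $z$ to $\epsilon_n^E$, wait until an index $i_n\ge(\epsilon_n^E)^{-3}$, and lower $z$ to $0$.
- With $z=0$, move $\mu$ to $\xi_n^P/(1-\theta_n)$, and wait until an index $j_n\ge\max\{\theta_n^{-2},(\epsilon_n^P)^{-3}\}$.

Each wait lasts at least one step, and conditions involving a zero height are omitted.

*The program.* Put channel $i$ in $\omega_j$ exactly when $\lfloor j\mu_{j,i}\rfloor>\lfloor(j-1)\mu_{j-1,i}\rfloor$. Define the amplitudes by
$$2\log a_j=j\big(H(\mu_j)+z_j\big)-\kappa\sqrt j.$$
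With $N_n=j_n/(1-\theta_n)$, set $m_{j_n}=\lfloor\theta_nN_n-\sqrt{j_n}\rfloor\ge0$. Set $m_j=0$ for all other $j$.

By (11), the increments of $j\mu_{j,i}$ lie in $[\delta/2,1]$. So runs of empty patterns are shorter than $2/\delta$, and channel $i$ occurs $\lfloor j\mu_{j,i}\rfloor$ times in $\omega_1,\dots,\omega_j$. Consequently, for each fixed $\lambda$,
$$\log\pi_j=-j\,h(\mu_j,\lambda)+O(1). \tag{12}$$

Since $H$ is Lipschitz on $\Delta$, the increments of $2\log a_j$ equal $H(\mu_{j-1})+z_{j-1}+O(\kappa)$. For small $\kappa$ they are bounded and at least $H_0/2$. Also $m_j\le jH_0/4$, so $2^{m_j}\le e^{jH_0/4}\le a_j$. We therefore have a program. Let $f$ be its map (4). Lemma 3 gives property 1.

*The two sequences.* Fix $\lambda\in\Omega$. By (12),
$$\log u_j^E=j\big(z_j-\mathrm{KL}(\mu_j,\lambda)\big)-\kappa\sqrt j+O(1).$$
During stage $n$ the bracket is at most $g_n^E(\lambda)^+$. At $j=i_n$ it equals $g_n^E(\lambda)$.

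For the covariance, note that $\log p_0=-h(0,\lambda)$ and that $h$ is affine in its first argument. Since $(1-\theta_n)\mu_{j_n}=\xi_n^P$,
$$-j_nh(\mu_{j_n},\lambda)+\theta_nN_n\log p_0=-N_nh(\xi_n^P,\lambda).$$
The definition of $\theta_n$ then gives
$$\log u_{j_n}^P=N_ng_n^P(\lambda)-\sqrt{j_n}\,\log(L^2p_0)+O(1),\qquad T^P_{j_n}=N_n+O(\sqrt{j_n}).$$
If $m_j=0$ or $L^2p_0\le1$, we also have $u_j^P\le\bar p^{\,j}$.

Thus, for either criterion and every $j$ in stage $n$,
$$\log u_j\le(1+o(1))\,T_j\,g_n(\lambda)^+-c\sqrt j+K. \tag{13}$$
At the marked index of stage $n$, which is $i_n$ for the error and $j_n$ for the covariance,
$$\log u_j\ge T_j\,g_n(\lambda)-K\sqrt j. \tag{14}$$

*The profile.* If $\lambda\notin U$, then $g_n(\lambda)^+=0$ for large $n$. By (13), $\sum j^2u_j<\infty$. So (8) with $s=0$ shows that $J_k$ is bounded.

If $\lambda\in U$, then (14) gives, at infinitely many marked indices,
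$$\log u_j\ge j\epsilon_n/2-K\sqrt j\ge j^{2/3}/2-K\sqrt j.$$
By (8), $J_k$ is unbounded.

If $s>\Lambda(\lambda)$, the series in (8) converges by (13) and Lemma 6. So the growth exponent is at most $\Lambda(\lambda)$. It is nonnegative, and by (8) and (14) it is at least $\limsup_ng_n(\lambda)$. It therefore equals $\Lambda(\lambda)$.

The last assertion follows from Lemma 1 and the choice $\Lambda=0$, which is admissible because $b$ is convex. ∎

**Remark 1.** These systems belong to the class studied in [1]. Their Jacobians lie in a polytope, and $C=Q=I$ gives observability and controllability at every step. The filter uses the correct model and noise covariances. By (5), even the constant estimate $0$ has bounded mean-square error.

**Remark 2.** The same $f$ works at every noise level. Multiplying $Q$ and $R$ by a common positive factor rescales the covariances in Lemma 2 and otherwise changes only constants.

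**Remark 3.** Some restriction near the boundary is necessary for (3). A delivery on both channels gives $P_{k|k}\le R$, so $J_k^P$ is bounded whenever $(1-\lambda_1\lambda_2)\sup\|Df\|^2<1$. Hence $U^P$ avoids a neighborhood of $(1,1)$, in agreement with threshold results such as [8]. We do not classify regions that reach the boundary of the square.

## III. Two-Channel Rate Selection on a Grid

The averaged Riccati inequality used as a certificate in [1] remains true when either rate increases. By Theorem 1, no condition with this monotonicity can describe the boundedness region exactly for all systems (1). Testing finitely many rate pairs does not determine the region either, since any other point of $\Omega$ could be the only unstable one. Such a test does, however, limit the speed of divergence between the tested points.

**Proposition 1.** *Consider any system (1) and either criterion. Suppose $J_k$ is bounded at the four corners of an axis-parallel rectangle with side lengths $\tau_1,\tau_2$ in the log-odds. Then, throughout the rectangle,*
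$$\Lambda\le\frac{\tau_1^2+\tau_2^2}{32}.$$
*The constant $1/32$ cannot be lowered.*

*Proof.* By Lemma 1, $\Lambda+b$ is at most the bilinear interpolant of its corner values, which are those of $b$. Each summand of $b$ has second derivative at most $1/4$. Its linear interpolant therefore exceeds it by at most $\tau_i^2/32$.

For sharpness, center the rectangle at $\vartheta=0$ and put
$$\Lambda=\Big(\sum_i\big[\log\cosh(\tau_i/4)-\log\cosh(\vartheta_i/2)\big]\Big)^+,\qquad U=\{\Lambda>0\}.$$
Then $\Lambda+b$ is the maximum of $b$ and an affine function. The pair is admissible and interior, so Theorem 1 realizes it. The corners lie outside $U$. At the center, $\Lambda=\sum_i\log\cosh(\tau_i/4)$, which is asymptotic to $(\tau_1^2+\tau_2^2)/32$ as $\tau\to0$. ∎

## IV. Examples

### A. A system with a closed-form region

The maps (4) are specially designed, but loss of monotonicity already occurs for an elementary nonlinearity.

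**Proposition 2.** *Let $C=Q=R=I$, with channel $i$ carrying coordinate $i$, and let $f(x)=(0,\ a\sin x^{(1)}\sin x^{(2)})^T$. For $\lambda\in\Omega$, the mean covariance is bounded if and only if*
$$\gamma:=\tfrac12(1-e^{-1})\,a^2\lambda_1(1-\lambda_2)<1.$$

*Proof.* For $k\ge1$ we have $\hat x_k^{(1)}=0$ and $P_k=\operatorname{diag}(1,V_k)$. Hence $\hat x_{k|k}^{(1)}=\mathbf 1_{1\in S_k}\,y_k^{(1)}/2$. The variables $y_k^{(1)}/2$ are independent with law $N(0,\frac12)$. So
$$Z_k=\mathbf 1\{S_k=\{1\}\}\,a^2\sin^2(y_k^{(1)}/2)$$
is an i.i.d. sequence with mean $\gamma$, and $Z_k$ is independent of $V_k$. The covariance recursion gives $V_{k+1}\le1+2a^2+Z_kV_k$. This proves boundedness for $\gamma<1$.

Conversely, suppose $1\notin S_{k-n-1}$ and $S_{k-n}=\dots=S_{k-1}=\{1\}$. The second coordinate of the estimate is zero during these $n$ steps, so $V_k\ge Z_{k-n}\cdots Z_{k-1}$. These events are disjoint for different $n$. Hence $EV_k\ge(1-\lambda_1)\sum_{n=0}^{k-2}\gamma^n$, which is unbounded for $\gamma\ge1$. ∎

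For large $a$, improving channel 1 therefore turns a bounded mean covariance into an unbounded one.

### B. Prescribed regions

Theorem 1 gives planar systems with each of the following behaviors, for both criteria at once.

- The filter is unstable at one chosen pair of rates and bounded at all other pairs in $\Omega$. Take $U$ to be a point and $\Lambda=0$.
- The filter is bounded at every rational pair in $\Omega$ and unstable at every other point of $[0.1,0.9]^2$. A closed square with countably many points removed is $G_\delta$.
- The filter diverges exponentially on a chosen open set $O$ with $\overline O\subset\Omega$, and is bounded elsewhere in $\Omega$. Take a smooth $\varphi\ge0$ with $\{\varphi>0\}=O$. The Hessian of $b$ is uniformly positive definite on $\overline O$, so $(O,\epsilon\varphi)$ is admissible for small $\epsilon>0$.

Each behavior can also be assigned to one criterion while the other stays bounded on all of $\Omega$.

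## V. Conclusions

For regions that stay away from the boundary of the unit square, we characterized the possible instability regions and growth exponents of the stochastic-2C EKF. The transition curve of the linear theory is replaced by a $G_\delta$ condition on the region and a convexity condition on the exponent. Within this class, the reported covariance and the actual error impose no constraint on each other. Open directions include regions that reach the boundary, the smaller classes of bounded or real-analytic maps, and structural conditions on $f$ that restore monotonicity in the rates.
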